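# Computational Limits of Private Graph Release for Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study private summaries of a signed graph that preserve the correlation clustering cost of every partition. If a small relative error is allowed, near-linear additive error is possible in principle, but the best known polynomial-time mechanism has error $\tilde O(n^{3/2})$. The same gap for cuts was recently closed. We show that for correlation clustering it is inherent: under the planted clique conjecture, efficient private synthetic graphs require error $n^{3/2-o(1)}$. We then give an efficient mechanism with error $\tilde O(n^{4/3})$, which releases a graph and one extra number. Under a stronger average-case conjecture, the exponent $4/3$ is optimal for all efficient mechanisms, whatever they output and however long the output takes to decode.

## 1 Introduction

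In correlation clustering (Bansal et al., 2004), the edges of a graph are labeled positive or negative. A partition pays for the positive edges it cuts and for the negative edges it keeps inside clusters. This is a standard model for tasks such as entity resolution, where the labels often come from personal records.

Bun, Eliáš, and Kulkarni (2021) were the first to study the problem under edge-level differential privacy. They publish a synthetic graph in which *every* clustering has roughly its true cost. An analyst can then compare clusterings or impose new constraints without further loss of privacy. By an analysis of Liu (2022), their mechanism has additive error $\tilde O(\sqrt{mn})$ on graphs with $n$ vertices and total weight $m$.

For cuts, a small relative error removes this barrier. After progress by Aamand et al. (2025), near-linear additive error was achieved in polynomial time by Eliáš et al. (2026) and sharpened by Liu and Meng (2026). Near-linear error is also known for finding a clustering of a complete graph (Cohen-Addad et al., 2022; Eliáš et al., 2026), and it is necessary (Cohen-Addad et al., 2022; Fan and Zou, 2027). These results do not preserve all clustering costs of a general graph. The negative weight inside clusters is a *difference* of cut-like quantities, and subtraction destroys relative accuracy.

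We ask what an efficient mechanism can achieve. A mechanism outputs a string $Y$, from which a decoder computes estimates $\mathrm{est}_Y(\mathcal C)$ of the disagreement $\mathrm{dis}(\mathcal C,G)$. The output is *$(\alpha,\beta)$-accurate* if
$$\tfrac1\alpha\,\mathrm{dis}(\mathcal C,G)-\beta\le \mathrm{est}_Y(\mathcal C)\le\alpha\,\mathrm{dis}(\mathcal C,G)+\beta\qquad\text{for all clusterings }\mathcal C.$$
The mechanism is $(\alpha,\beta)$-accurate if this holds with probability at least $2/3$ on every graph of total weight at most $m$. It outputs a *synthetic graph* if $Y$ is a signed graph $H$ and $\mathrm{est}_Y(\mathcal C)=\mathrm{dis}(\mathcal C,H)$.

### 1.1 Our results and techniques

Throughout, $m=n^\mu$ for a fixed $\mu\in(1,2]$. Our lower bounds allow any constant $\epsilon$, any $\delta\le n^{-2}$, and any factor $\alpha=n^{o(1)}$.

With unlimited time, a private synthetic graph can have error $\tilde O(n)$ for any constant $\alpha>1$ (Section 5.2). Our first result says that, among efficient mechanisms for synthetic graphs, that of Bun et al. is essentially optimal at every density.

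**Theorem 1.** *Assume the planted clique conjecture. Every polynomial-time $(\epsilon,\delta)$-DP mechanism that outputs an $(\alpha,\beta)$-accurate synthetic graph has $\beta\ge n^{-o(1)}\sqrt{mn}$.*

A small change of format gets around this bound.

**Theorem 2.** *For $\epsilon,\gamma\in(0,1]$ and $\delta\in(0,1/2]$, there is a polynomial-time $(\epsilon,\delta)$-DP mechanism that is $(1+\gamma,\beta)$-accurate with*
$$\beta=\tilde O\!\left(\frac{\min\{\sqrt{mn},\,n^{4/3}\}}{\gamma\epsilon^2}\right).$$
*It outputs a signed graph $H$ and a real number $b$, and its estimate is $\mathrm{dis}(\mathcal C,H)+b$.*

Our main result is that no other format does better. It assumes that a planted graph problem stays hard for algorithms with an *entropy oracle*, which estimates the entropy of a samplable distribution. This task belongs to statistical zero knowledge. The assumptions are stronger than the usual ones, and Section 2.3 states them precisely.

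**Theorem 3.** *Consider any polynomial-time $(\epsilon,\delta)$-DP, $(\alpha,\beta)$-accurate mechanism, with arbitrary output and a computationally unbounded decoder.*

1. *If the planted clique conjecture holds with an entropy oracle and $m\ge n^{7/4}$, then $\beta\ge n^{5/4-o(1)}$.*
2. *If the Kesten–Stigum conjecture holds with an entropy oracle, then $\beta\ge n^{-o(1)}\min\{\sqrt{mn},n^{4/3}\}$.*

Under these conjectures, the optimal exponent for dense graphs is therefore $1$ with unlimited time, $4/3$ in polynomial time, and $3/2$ for polynomial-time synthetic graphs. The lower bounds concern preserving all costs. They do not apply to finding a single good clustering.

Earlier hardness results for private release are cryptographic. Those for natural queries require synthetic data and an exponentially large data universe (Ullman and Vadhan, 2011). Those for general outputs use queries built from traitor tracing and require an efficient decoder (Dwork et al., 2009; Kowalczyk et al., 2016). We know of no earlier computational lower bound for releasing a natural query family with unrestricted output and decoding. In spirit, our use of statistical zero knowledge resembles the limits on instance compression of Drucker (2015).

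The exponent $4/3$ is where two thresholds meet. Hide bipartite subgraphs of size $k$ in a random graph of density $p$. Each changes costs by about $pk$ per vertex. Spectral methods miss them when $pk^2\ll n$, and independent noise on all pairs erases their bipartitions when $p^2k\ll1$. Both conditions can hold with $pk$ close to $n^{1/3}$.

The main difficulty is to show that no efficient mechanism beats both methods. This is a statement about the information in the output, and it must be derived from a computational assumption. We use the Fisher information matrix of the mechanism with respect to the pairs at one vertex. Privacy bounds its trace. Accuracy forces it to be aligned with the hidden bipartition. Its entries are second derivatives of an entropy, so the oracle computes them. Building on Nagda and Raghavendra (2025), we show that no efficiently computable matrix can be so aligned.

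For pure-DP mechanisms with efficiently computable likelihood ratios, the oracle is unnecessary, and the ordinary planted clique conjecture gives $\beta\ge n^{7/6-o(1)}$ (Corollary 16). Removing the oracle in general remains open.

## 2 Preliminaries

### 2.1 Correlation clustering

**Definition 4.** Let $|V|=n$ and $\mathcal E=\binom V2\times\{+,-\}$. A signed graph $G$ is a weight vector $w\in\mathbb R_{\ge0}^{\mathcal E}$. For a clustering $\mathcal C$, the vector $x_{\mathcal C}\in\{0,1\}^{\mathcal E}$ has a one at $(e,+)$ if $\mathcal C$ separates $e$, and a one at $(e,-)$ otherwise. We set $\mathrm{dis}(\mathcal C,G)=\langle x_{\mathcal C},w\rangle$.

Let $\mathcal X\subseteq[0,1]^{\mathcal E}$ consist of the vectors with $x_{uv,-}=X_{uv}$ and $x_{uv,+}=1-X_{uv}$, where $X$ is positive semidefinite, is entrywise nonnegative, and has unit diagonal. It contains every $x_{\mathcal C}$.

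We write $\odot$ for the coordinatewise product. The notation $\tilde O$ hides factors polylogarithmic in $n/\delta$. We ignore exponentially small errors due to finite precision.

### 2.2 Differential privacy

**Definition 5** (Dwork et al., 2006). Graphs with weights $w,w'$ are neighbors if $\|w-w'\|_1\le2$. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(w)\in S]\le e^\epsilon\Pr[\mathcal M(w')\in S]+\delta$ for all neighbors and all events $S$.

We use post-processing, basic composition, and group privacy in their standard forms.

**Proposition 6** (Eliáš et al., 2020). *For $\epsilon,\delta\in(0,1/2]$, a polynomial-time $(\epsilon,\delta)$-DP mechanism maps an unsigned graph $G$ of total weight at most $m'$ to a nonnegatively weighted graph $H$ with*
$$\mathbb E\max_{S,T\subseteq V}|w_G(S,T)-w_H(S,T)|=O\big(\sqrt{m'n/\epsilon}\,\log^2(n/\delta)\big).$$

Define $\mathrm{Release}(y,m')$ for $y\in\mathbb R_{\ge0}^{\mathcal E}$ as follows. Scale $y$ down to total weight $m'$ if it is heavier, which at most doubles $\ell_1$ distances. Then apply Proposition 6 to each sign. After adjusting the privacy parameters by constants, this is $(\epsilon,\delta)$-DP. If $\|y\|_1\le m'$, Grothendieck's inequality (see Alon and Naor, 2006) shows that the output $h\ge0$ satisfies
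$$\mathbb E\max_{x\in\mathcal X}|\langle x,y-h\rangle|=\tilde O\big(\sqrt{m'n/\epsilon}\big).\tag{1}$$

### 2.3 Planted graphs

**Conjecture 7** (Planted clique). *Fix $c>0$ and let $\kappa\le n^{-1/2-c}$. Plant a clique in $G(n,1/2)$, including each vertex independently with probability $\kappa$. Polynomial-size circuits distinguish the result from $G(n,1/2)$ with advantage $o(1)$.*

See Hirahara and Shimizu (2024) for equivalent forms.

We mostly use a balanced model, a form of the subgraph stochastic block model of Brennan et al. (2018). Let $p\le1/2$ and $Q=G(n,p)$. In $P=P(\kappa,p)$, the vertices get independent labels $\theta_v$, equal to $1$ or $-1$ with probability $\kappa/2$ each and to $0$ otherwise. Put $\theta_{uv}=\theta_u\theta_v$. Each pair $e$ is an edge of the graph $A$ independently with probability $p(1-\theta_e)$.

An *efficient statistic* is a polynomially bounded family of real functions on graphs that, for every constant $C$, polynomial-size circuits approximate within $n^{-C}$ on all inputs. Averaging over a polynomial-time random procedure preserves efficiency: take many samples and fix good coins. Write $\|f\|_Q=(\mathbb E_Qf^2)^{1/2}$.

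**Definition 8.** $P$ is *quiet* if every efficient statistic satisfies $|\mathbb E_Pf|\le n\|f\|_Q+n^{-\omega(1)}$.

**Conjecture 9** (Kesten–Stigum). *Fix $c>0$. If $\kappa,p\ge1/n$ and $n\kappa^2p\le n^{-c}$, then $P(\kappa,p)$ is quiet.*

This asserts hardness a polynomial factor below the spectral threshold (Decelle et al., 2011). It is the prediction of the low-degree method (Hopkins and Steurer, 2017) for this model, in the quantitative style of Moitra and Wein (2023). That method predicts the factor $1+o(1)$ where Definition 8 allows $n$.

An *entropy oracle* takes an ordinary circuit and returns, within $\pm1$, the entropy of its output on a uniform input. Taking independent copies gives any inverse-polynomial precision. This problem is complete for non-interactive statistical zero knowledge (Goldreich et al., 1999). A conjecture holds *with an entropy oracle* if it holds for circuits that may call the oracle and must work for all its valid answers. We know of no attack on either strengthened conjecture.

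## 3 Efficient statistics of planted graphs

Everything in this section holds both with and without the oracle. Circuits are nonuniform, so a bound for efficient statistics holds uniformly over an efficiently indexed collection of them: hardwire the worst index.

For a set of pairs $T$, let $V(T)$ be the set of their endpoints. Consider the process that keeps each vertex with probability $\rho$ and redraws, from the null distribution, all pairs that touch a discarded vertex. Let $\mathsf R_\rho f$ be the expectation of $f$ after this process. The process turns planted density $\kappa/\rho$ into $\kappa$.

The first lemma is a form of the amplification result of Nagda and Raghavendra (2025), and its proof follows their idea. We include it because we also need it with an oracle.

**Lemma 10.** *Under Conjecture 7, $P(\kappa,p)$ is quiet whenever $1/n\le\kappa\le n^{-1/2-c}$ for a constant $c>0$.*

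*Proof.* Encode a planted clique instance by $\chi_e=\pm1$, with $\chi_e=1$ inside the clique. Multiply each $\chi_{uv}$ by $\sigma_u\sigma_v$ for uniform signs $\sigma$. Turn each pair of value $-1$ into an edge with probability $2p$. This maps the null and planted distributions to $Q$ and $P(\kappa,p)$. Averaging a statistic over this map preserves its planted mean and does not increase its null norm.

It therefore suffices to treat planted clique. In this proof, $Q$ is $G(n,1/2)$, and $P,P'$ have clique densities $\kappa$ and $\kappa'=\kappa/\rho$, where $\rho=n^{-c/2}$.

Suppose that $|\mathbb E_Pf|>2\|f\|_Q+n^{-C}$ for infinitely many $n$. By averaging, we may assume that $f$ is invariant under vertex permutations. Choose a constant $d$ with $\rho^{d/2}\|f\|_\infty\le n^{-C-1}$. Let $f_0$ be the projection of $f$ onto the monomials $\chi_T=\prod_{e\in T}\chi_e$ with $|V(T)|\le d$. Since $\mathbb E_P\chi_T=\kappa^{|V(T)|}$ and $n\kappa^2=o(1)$, Cauchy–Schwarz gives $|\mathbb E_Pf_0|\le2\|f\|_Q$. Also $\mathsf R_\rho\chi_T=\rho^{|V(T)|}\chi_T$. Hence the efficient statistic $h=\mathsf R_\rho(f-f_0)$ satisfies
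$$\|h\|_Q\le n^{-C-1},\qquad|\mathbb E_{P'}h|\ge n^{-C}.$$
We show that $|h|\ge n^{-C}/4$ with constant probability under $P'$. Thresholding $|h|$ then contradicts Conjecture 7.

Write a planted graph as a function of independent membership bits $\xi_v$ and uniform signs $Z_e$. Under $P$, functions of $(\xi,Z)$ split into orthogonal blocks, indexed by $T$ and by $S\subseteq V\setminus V(T)$. A block consists of the functions
$$Z_T\,\phi(\xi_{V(T)})\prod_{v\in S}(\xi_v-\kappa)$$
with $\phi$ arbitrary, and its *width* is $t=|V(T)|+|S|$. The operator $\mathsf R_\rho$ multiplies such a function by $\rho^t$ and replaces $\kappa$ by $\kappa'$, which gives the corresponding block for $P'$. Passing from $\kappa$ to $\kappa'$ increases the squared norm by a factor of at most $1/\rho$ per vertex. So $\mathsf R_\rho$ has norm at most $\rho^{t/2}$ on the block.

The function $\mathsf R_\rho f_0$ involves only widths at most $d$. Thus $h=h_0+h_1$, where $h_0$ is the part of width at most $d$ and $\|h_1\|_{P'}\le n^{-C-1}$.

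Let $\bar\xi_v$ be $\xi_v$ standardized under $P'$. By symmetry, $h_0$ is a combination of $O(1)$ mutually orthogonal orbit sums of monomials $\bar\xi_SZ_T$, where $S$ may now meet $V(T)$. An orbit sum on $t$ vertices has second moment $\Theta(n^t)$. In its fourth moment, only quadruples that cover each of their vertices at least twice contribute. A vertex covered $j\ge2$ times has at most $n$ positions and contributes a moment of at most $(\kappa')^{1-j/2}\le n^{j/2-1}$. The fourth moment is therefore $O(n^{2t})$.

It follows that $\mathbb E_{P'}h_0^4=O(\|h_0\|_{P'}^4)$. By the Paley–Zygmund inequality, $|h_0|\ge\|h_0\|_{P'}/2\ge n^{-C}/2$ with constant probability. Chebyshev's inequality for $h_1$ finishes the proof. ∎

Call $(\kappa,p)$ *hard* if $\kappa,p\ge1/n$, $n\kappa^2p\le1$, and the model $P(n^c\kappa,p)$ on $n+4$ vertices is quiet for some constant $c>0$. For $\kappa,p\ge 1/n$, Conjecture 7 gives hardness when $\kappa\le n^{-1/2-\Omega(1)}$. Conjecture 9 gives it when $n\kappa^2p\le n^{-\Omega(1)}$.

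**Reduction to low degree.** Put
$$\psi_e=\frac{p-A_e}{1-p},\qquad\tau=\mathbb E_Q\psi_e^2=\frac p{1-p}.$$
Then $|\psi_e|\le1$ and $\mathbb E_P[\psi_e\mid\theta]=\tau\theta_e$. Write $\psi_T$ and $\theta_T$ for products over $e\in T$. The $\psi_T$ form an orthogonal basis under $Q$, and $\mathsf R_\rho\psi_T=\rho^{|V(T)|}\psi_T$. The polynomial in the next lemma is the pseudo-calibration of Barak et al. (2019).

**Lemma 11.** *Let $(\kappa,p)$ be hard and let $f$ be an efficient statistic. Let $g=\prod_{i=1}^j\theta_{v_iw_i}$ with $0\le j\le4$, where $v_i\ne w_i$ and pairs may repeat. Let $U$ be the set of their endpoints. For every sufficiently large constant $d$,*
$$\mathbb E_P[gf]=\mathbb E_Q[f\Lambda_g]\pm n^{-10},\qquad\text{where}\quad\Lambda_g=\sum_{T:\,|V(T)\cup U|\le d}\mathbb E[g\theta_T]\,\psi_T.$$

*Proof.* Let $f_0$ be the projection of $f$ onto the $\psi_T$ in this sum. Comparing term by term gives $\mathbb E_P[gf_0]=\mathbb E_Q[f\Lambda_g]$.

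Extend the model by four vertices $z_1,\dots,z_4$, and put
$$F=(f-f_0)\prod_{i=1}^j\frac{\psi_{z_iv_i}\psi_{z_iw_i}}{\kappa\tau^2}.$$
Averaging over the new labels and pairs gives $\mathbb E_PF=\mathbb E_P[g(f-f_0)]$. The statistic $F$ is efficient, and each of its monomials touches more than $d$ vertices. Moreover, $\|F\|_Q\le n^{C}$ for a constant $C$ independent of $d$.

Let $\rho=n^{-c}$ with $c$ from the definition of hardness. Quietness gives
$$|\mathbb E_PF|=|\mathbb E_{P(\kappa/\rho,p)}\mathsf R_\rho F|\le(n+4)\rho^dn^C+n^{-\omega(1)},$$
which is at most $n^{-10}$ for large $d$. ∎

We need two consequences, one for each lower bound.

**Lemma 12.** *Let $(\kappa,1/2)$ be hard, with $\kappa\le n^{-1/2-c}$ for a constant $c>0$. Let $f$ be an efficient statistic with values in $[0,1]$, and let $e,e'$ be disjoint pairs. Up to additive errors $O(n^{-10})$,*

1. $\mathbb E_Pf=(1\pm o(1))\,\mathbb E_Qf$;
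2. $\mathbb E_P[f\,\mathbf 1(\theta_e=1)]=\frac{\kappa^2}2\big(\mathbb E_Qf(A-e)\pm o(1)\,\mathbb E_Qf\big)$;
3. $\mathbb E_P[f\,\mathbf 1(\theta_e=\theta_{e'}=1)]\le O(\kappa^4)\,\mathbb E_Qf$.

*Proof.* Let $g$ be the relevant indicator, with $g=1$ in part 1. Since $\mathbf 1(\theta_e=1)=(\theta_e+\theta_e^2)/2$, Lemma 11 applies by linearity. The terms of $\Lambda_g/\mathbb Eg$ with $V(T)\subseteq U$ sum to $1$ in part 1, to $1+\psi_e=2\cdot\mathbf 1(e\notin A)$ in part 2, and to $O(1)$ in part 3.

Every other term has a coefficient of absolute value at most $\kappa^{|V(T)\setminus U|}$. Their sum $r$ is a polynomial of constant degree $D$ in uniform signs, with $\|r\|_Q=O(n^{-c})$. Hypercontractivity states that $\|r\|_s\le(s-1)^{D/2}\|r\|_2$ for $s\ge2$ (O'Donnell, 2014). So $|r|\le n^{-c/2}$ except with probability $n^{-\omega(1)}$. Since $r$ is polynomially bounded, the claims follow. ∎

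**Lemma 13.** *Let $(\kappa,p)$ be hard and fix $u\in V$. Let $K(A)$ be a positive semidefinite $V\times V$ matrix of efficient statistics whose row $u$ is zero. Suppose that $\operatorname{tr}K\le t_1$ and $\|K\|\le t_2$ for all $A$. Then*
$$\mathbb E_P[\theta^\top K\theta\mid\theta_u\ne0]\le n^{o(1)}\kappa\,t_1+O(n\kappa^2p)\,t_2+o(1).$$

*Proof.* For $v,w\ne u$, apply Lemma 11 with $f=K_{vw}$ and $g=\theta_{uv}\theta_{uw}$, and divide by $\kappa$. The left side becomes $\mathbb E_Q\langle K,\Lambda\rangle+o(1)$, where
$$\Lambda_{vw}=\sum_T\kappa^{|W|}\psi_T,\qquad W=(V(T)\cup\{v,w\})\setminus\{u\}.$$
The sum is over graphs $T$ with $|W|<d$ whose odd-degree vertices are exactly $v$ and $w$. If $v=w$, all degrees are even.

Write $\Lambda=\Lambda'+\Lambda''$, where $\Lambda'$ collects the terms in which $v$ and $w$ are equal or connected in $T-u$. We bound the operator norm of $\Lambda'$ and the nuclear norm of $\Lambda''$.

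*The connected terms.* We use the trace method, as is usual for such matrices (Ahn et al., 2016). Fix an even $r$. A term of $\mathbb E_Q\operatorname{tr}(\Lambda')^r$ is given by a cyclic sequence $v_1,\dots,v_r$ and graphs $T_1,\dots,T_r$, with sets $W_1,\dots,W_r$. Put $E=\bigcup_iT_i$ and $W^*=\bigcup_iW_i$. The term vanishes unless every edge of $E$ lies in at least two of the $T_i$. In that case $|\mathbb E_Q\prod_i\psi_{T_i}|\le(2p)^{|E|}$.

For $y\in W^*$ let $I_y=\{i:y\in W_i\}$. Each $I_y$ has at least two elements, and adjacent vertices share at least two. All the $v_i$ lie in one component $C$ of the union graph with $u$ removed, so the sets $I_y$ with $y\in C$ cover all $r$ indices. Explore $C$ along a spanning tree. Each vertex after the first adds at most $|I_y|-2$ new indices. Hence
$$\sum_i|W_i|=\sum_{y\in W^*}|I_y|\ge2|W^*|+r-2.$$
The component $C$ has at least $|C|-1$ edges, and every vertex of $W^*\setminus C$ has degree at least two. So $|E|\ge|W^*|-1$.

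There are $O(1)$ isomorphism types of terms, and each type contributes
$$O\big(n^{|W^*|}\kappa^{2|W^*|+r-2}p^{|W^*|-1}\big)=O\big(n\kappa^r(n\kappa^2p)^{|W^*|-1}\big)=O(n\kappa^r).$$
Since $r$ is an arbitrary even constant, $\mathbb E_Q\|\Lambda'\|\le n^{o(1)}\kappa$.

*The separated terms.* Split a graph $T$ of $\Lambda''$ into $T_L$, the edges meeting the component of $v$ in $T-u$, and the rest $T_R$. Let $a,b\ge1$ be their numbers of vertices other than $u$. The odd-degree vertices of $T_L$ are $v,u$, and those of $T_R$ are $w,u$. The only conditions that couple the two graphs are that they share no vertex except $u$ and that $a+b<d$.

Split $V\setminus\{u\}$ uniformly at random into $L$ and $R$. Let $y_a(v)$ be the sum of $\kappa^a\psi_{T_L}$ over the possible $T_L$ inside $L\cup\{u\}$. Define $z_b(w)$ likewise from the possible $T_R$ inside $R\cup\{u\}$. Then
$$\Lambda''=\mathbb E_{L,R}\sum_{a+b<d}2^{a+b}\,y_az_b^\top.$$
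Counting degrees gives $|T_L|\ge a$ and $|T_R|\ge b$. By orthogonality, $\mathbb E_Q\|y_a\|^2=O((n\kappa^2p)^a)$ and $\mathbb E_Q\|z_b\|^2=O((n\kappa^2p)^b)$. So the expected nuclear norm $\mathbb E_Q\|\Lambda''\|_*$ is $O(n\kappa^2p)$.

The lemma follows from $\langle K,\Lambda\rangle\le t_1\|\Lambda'\|+t_2\|\Lambda''\|_*$. ∎

## 4 Lower bounds for polynomial-time mechanisms

**Lower bound construction.** One hidden subgraph changes costs too little, so we plant many more ourselves. Let $q=1/\kappa$ be an integer and $k=\kappa n$. Given $A\sim P(\kappa,p)$, *cover* each vertex independently with probability $1/2$, and assign labels as follows.

- A covered vertex gets a uniform color in $\{1,\dots,q\}$ and a uniform sign $\sigma_v$.
- An uncovered vertex with $\theta_v\ne0$ has color $0$ and sign $\sigma_v=\theta_v$.
- All other vertices have no color.

The graph $B$ copies $A$ on pairs of uncovered vertices. Every other pair $uv$ is drawn independently, with probability $p(1-\sigma_u\sigma_v)$ if $u,v$ have the same color and $p$ otherwise. All edges are negative and have unit weight. Let $\mathcal C_\sigma$ have one cluster for each color and sign, with the uncolored vertices as singletons. Then $\mathrm{dis}(\mathcal C_\sigma,B)=0$.

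We can build $B$ from $A$ without knowing $\theta$, and changing one pair of $A$ changes at most one pair of $B$. Each color has probability $\kappa/2$, so the joint distribution of the labels and $B$ is symmetric in the $q+1$ colors.

### 4.1 Synthetic graphs

An accurate synthetic graph must avoid the hidden independent sets. Privacy prevents it from doing so simply by copying edges of the input.

**Lemma 14.** *Assume Conjecture 7. Fix $0<c<1/4$, and let $p=1/2$, $q=\lceil n^{1/2+c}\rceil$, and $\beta=n^{3/2-2c}$. No polynomial-time $(\epsilon,\delta)$-DP mechanism, given $B$, outputs an $(\alpha,\beta)$-accurate graph $H$ of negative edges with probability at least $1/2$ over $B$ and its own coins.*

*Proof.* Suppose there is one, and let $h$ be the weights of $H$. Form a set $F$ by including each pair $e$ independently with probability $\min\{1,h_e/(10\beta)\}$. Put $L=q\lceil\ln n\rceil$, and greedily find a maximal matching of $F$ on the uncovered vertices. Let $M$ be its first $L$ pairs, provided that it has this many and that no pair of $F$ lies in a cluster of color $1,\dots,q$. Otherwise let $M=\emptyset$. The map $A\mapsto M$ is efficient and $(\epsilon,\delta)$-DP.

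We first show that $\Pr_P[M\ne\emptyset]\ge0.4$. With probability $1-o(1)$, at least $n/3$ vertices are uncovered, and by Chernoff's bound every set of at least $n/4$ vertices spans $\Omega(n^2)$ edges of $B$. Assume this, and assume that $H$ is accurate.

Since $\mathrm{dis}(\mathcal C_\sigma,H)\le\beta$, the set $F$ avoids all clusters of $\mathcal C_\sigma$ with probability at least $0.9$. Next apply accuracy to clusterings with only one non-singleton cluster. This gives $h_e\le\alpha+\beta\le10\beta$, and it gives weight $\Omega(n^2/\alpha)$ inside every set of at least $n/4$ vertices. So after deleting any fixed $2L$ vertices, the remaining uncovered vertices span a pair of $F$, except with probability $\exp(-n^{1/2+2c-o(1)})$. A union bound over the $n^{2L}=\exp(n^{1/2+c+o(1)})$ choices shows that the matching is large enough with probability $1-o(1)$. This proves the claim, and Lemma 12(1) then gives $\mathbb E_Q|M|\ge L/3$.

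Let $Z$ count the pairs $e\in M$ with $\theta_e=1$. If $Z\ge1$, then $0$ is the only color whose clusters contain a pair of $F$. By the symmetry of the colors,
$$\Pr_P[Z\ge1]\le\frac1{q+1}<\kappa.\tag{2}$$

Now put $f_e(A)=\Pr[e\in M\mid A]$. Privacy gives $f_e(A-e)\ge e^{-\epsilon}f_e(A)-\delta$. Summing Lemma 12(2) over all pairs, and using $\delta n^2\le1$, we get $\mathbb E_PZ=\Omega(\kappa^2L)$. Lemma 12(3), applied to $\Pr[e,e'\in M\mid A]$, gives $\mathbb E_PZ(Z-1)=O(\kappa^4L^2)=o(\kappa^2L)$. Therefore
$$\Pr_P[Z\ge1]\ge\mathbb E_PZ-\tfrac12\mathbb E_PZ(Z-1)=\Omega(\kappa\ln n),$$
contradicting (2). ∎

*Proof of Theorem 1.* Suppose that $\beta\le n^{-c'}\sqrt{mn}$ for a constant $c'>0$. Put $n_0=\lfloor m/n\rfloor$ and $b=\lfloor n/n_0\rfloor$. Given an $n_0$-vertex instance from Lemma 14, place it at a random position in a disjoint union with $b-1$ independent instances. Pad the union to $n$ vertices. It has at most $m$ edges. Run the mechanism, and return the negative edges of its output that lie inside the given instance.

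Suppose the full output is accurate. The singleton clustering shows that its positive edges weigh at most $\beta$, so deleting them leaves additive error at most $2\beta$. In each instance, consider the largest violations of the upper and lower multiplicative bounds. These are nonnegative, and they add up over instances because clusterings of the instances can be combined. Their total is therefore at most $4\beta$.

The position of the given instance is independent of the union and the output. So with probability at least $0.9\cdot2/3$, its additive error is at most $40\beta/b=O(n^{-c'}n_0^{3/2})$. Since $n$ is polynomial in $n_0$, this contradicts Lemma 14 for small $c$. ∎

### 4.2 Arbitrary outputs

**Theorem 15.** *Let $(\kappa,p)$ be hard with an entropy oracle, with $1/\kappa$ an integer and $pn^2\le m$. Suppose that $p^2k\le n^{-c}$ and $pk\ge n^c$ for a constant $c\in(0,1)$. Then no polynomial-time $(\epsilon,\delta)$-DP mechanism $\mathcal M$ is $(\alpha,\,n^{-c}pkn)$-accurate, whatever the decoder.*

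*Proof.* Let $N\sim G(n,\nu)$ be independent noise with $\nu=pn^{-c}$. Put $G=B\cup N$ and $Y=\mathcal M(G)$, and let $\mathrm{col}$ be the vector of colors. We show that accuracy forces the mutual information $I(\sigma;Y\mid\mathrm{col})$ to be $\Omega(n)$, while privacy and efficiency force it to be $o(n)$.

**Accuracy reveals the signs.** With probability $1-o(1)$, the graph $G$ has at most $m$ edges and every color class has size between $k/4$ and $k$. Assume these sizes.

For another sign vector $\sigma'$, let $D(\sigma,\sigma')$ count the pairs $uv$ inside clusters of $\mathcal C_{\sigma'}$ with $\sigma_u\ne\sigma_v$. These clusters contain at least $nk/80$ pairs. So for fixed $\sigma'$ and uniform $\sigma$, the mean of $D$ is at least $nk/160$. One sign changes $D$ by at most $k$, and McDiarmid's inequality gives
$$\Pr_\sigma[D(\sigma,\sigma')<nk/200]\le e^{-\Omega(n)}.\tag{3}$$

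Each pair counted by $D$ is an edge of $B$ independently with probability $2p$. Since $pk\ge n^c$, Chernoff's bound and a union bound show the following with probability $1-o(1)$: every $\sigma'$ with $D\ge nk/200$ has $\mathrm{dis}(\mathcal C_{\sigma'},G)\ge pnk/200$. Only edges of $N$ disagree with $\mathcal C_\sigma$. By Markov's inequality, $\mathrm{dis}(\mathcal C_\sigma,G)\le n^{-c/2}pnk$ with probability $1-o(1)$.

Given $Y$ and $\mathrm{col}$, let $\hat\sigma$ minimize $\mathrm{est}_Y(\mathcal C_{\sigma'})$. If $Y$ is $(\alpha,\beta)$-accurate with $\beta=n^{-c}pkn$, then
$$\mathrm{dis}(\mathcal C_{\hat\sigma},G)\le\alpha^2\,\mathrm{dis}(\mathcal C_\sigma,G)+2\alpha\beta=o(pnk).$$
So $D(\sigma,\hat\sigma)<nk/200$ with probability at least $1/2$. By (3) and Fano's inequality,
$$I(\sigma;Y\mid\mathrm{col})=\Omega(n).\tag{4}$$

**The Fisher information matrix.** Fix a vertex $u$. For a fixed graph $B$, let $\pi_B$ be the law of $\mathcal M(B\cup N)$. For $v\ne u$ define
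$$s_v(Y)=\mathbb E[N_{uv}/\nu-1\mid Y],$$
and let $s_u=0$. The law $\pi_{B+uv}$ is the law of $Y$ given $N_{uv}=1$. So $1+s_v$ is its density with respect to $\pi_B$. Put $\mathcal I(B)=\mathbb E_{\pi_B}[ss^\top]$. We need three properties of this matrix.

First, $\|\mathcal I\|\le1/\nu$. Indeed, $\langle z,s\rangle$ is a conditional expectation of $\sum_{v\ne u}z_v(N_{uv}/\nu-1)$, whose second moment is at most $\|z\|^2/\nu$.

Second, $\operatorname{tr}\mathcal I=O(n)$. The density $r=1+s_v$ has mean $1$ and is at most $1/\nu$. Privacy gives $\mathbb E(r-e^\epsilon)_+\le\delta$. Hence $\mathcal I_{vv}\le\mathbb Er^2\le e^\epsilon+\delta/\nu=O(1)$.

Third, the oracle computes $\mathcal I$. Let $\mathsf h(a,b)$ be the entropy, in nats, of
$$(1-a-b)\,\pi_B+a\,\pi_{B+uv}+b\,\pi_{B+uw}.$$
This mixture is samplable by a polynomial-size circuit, because $\mathcal M$ runs in polynomial time. We have
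$$\partial_a\partial_b\mathsf h=-\mathbb E_{\pi_B}\frac{s_vs_w}{1+as_v+bs_w}.$$
Therefore, for $\eta\le\nu/4$,
$$\mathcal I_{vw}=\frac{\mathsf h(\eta,0)+\mathsf h(0,\eta)-\mathsf h(0,0)-\mathsf h(\eta,\eta)}{\eta^2}\pm O(\eta/\nu^3).$$
An inverse-polynomial $\eta$ gives any inverse-polynomial precision.

**Privacy hides each sign.** Condition on $u$ having color $0$. For $t\in[0,1]$, obtain $B_t$ from $B$ by selecting each pair at $u$ with probability $1-t$ and redrawing it with edge probability $p$. Let $z_v=\sigma_v$ if $v\ne u$ has color $0$, and let $z_v=0$ otherwise. Given the labels, the pairs of $B_t$ are independent, and $uv$ is an edge with probability $p(1-t\sigma_uz_v)$.

Let $\lambda_t=\mathbb E[\pi_{B_t}\mid\mathrm{col},\sigma]$. By multilinearity,
$$\frac{d\lambda_t}{dt}=-p\sigma_u\,\mathbb E\Big[\sum_vz_v\big(\pi_{B_t+uv}-\pi_{B_t-uv}\big)\,\Big|\,\mathrm{col},\sigma\Big].$$
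In expectation, $O(pk)$ terms have $z_v\ne0$ and $uv\in B_t$, and each has $\ell_1$ norm at most $2$. For these terms $s_v=0$. The other terms therefore sum to $\langle z,s\rangle\pi_{B_t}$, whose $\ell_1$ norm is at most $(z^\top\mathcal I(B_t)z)^{1/2}$. Taking $t$ uniform, we obtain
$$\mathbb E\|\lambda_1-\lambda_0\|_1\le O(p^2k)+p\big(\mathbb E\,z^\top\mathcal I(B_t)z\big)^{1/2}.\tag{5}$$

Set to zero the rows and columns of $\mathcal I(B_t)$ that belong to covered vertices. Let $K(A)$ be the average of the result over $t$ and over the construction of $B_t$ from $A$, with $u$ uncovered. This averaging does not use $\theta$. So $K$ is efficient with the oracle, it inherits the bounds on the trace and the norm, and
$$\mathbb E\,z^\top\mathcal I(B_t)z=\mathbb E_P[\theta^\top K\theta\mid\theta_u\ne0].$$
By Lemma 13, this is at most $n^{o(1)}k+O(1/\nu)$. The hypotheses give $p^2k\le n^{-c}$ and $p\le n^{-2c}$, so $p^2/\nu\le n^{-c}$. The right side of (5) is thus $o(1)$.

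The law $\lambda_0$ does not depend on $\sigma_u$. The information about a uniform bit is at most the total variation distance between the two conditional laws. By the triangle inequality, the information in $Y$ about $\sigma_u$, given the colors and the other signs, is at most $\mathbb E\|\lambda_1-\lambda_0\|_1=o(1)$. By symmetry, the same bound holds for every vertex and every color. Since the signs are independent,
$$I(\sigma;Y\mid\mathrm{col})\le\sum_uI(\sigma_u;Y\mid\mathrm{col},\sigma_{-u})=o(n).$$
This contradicts (4). ∎

*Proof of Theorem 3.* Let $c>0$ be an arbitrarily small constant.

For part 1, take $p=n^{-1/4}$ and $1/\kappa=\lceil n^{1/2+c}\rceil$. This pair is hard by Lemma 10, and $p^2k\le n^{-c}$. Theorem 15 gives $\beta=\Omega(n^{5/4-2c})$.

For part 2, take $p=\min\{m/n^2,n^{-1/3}\}$ and $1/\kappa=\lceil n^c\sqrt{np}\rceil$. This pair is hard by Conjecture 9. Also $p^2k\le n^{-c}\sqrt{np^3}\le n^{-c}$ and $pk=\Theta(n^{-c}\sqrt{np})\ge n^c$. Theorem 15 gives $\beta=\Omega(n^{-2c}\min\{\sqrt{mn},n^{4/3}\})$. ∎

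**Corollary 16.** *Assume Conjecture 7 without an oracle, and let $m\ge n^{5/3}$. Let $\mathcal M$ be a polynomial-time $(\epsilon,0)$-DP mechanism whose likelihood ratios on neighboring inputs are computable in polynomial time. If $\mathcal M$ is $(\alpha,\beta)$-accurate with some decoder, then $\beta\ge n^{7/6-o(1)}$.*

*Proof.* Repeat the proof of Theorem 15 with $N=\emptyset$, $p=n^{-1/3}$, and $1/\kappa=\lceil n^{1/2+c}\rceil$. Define $1+s_v$ directly as the density of $\pi_{B+uv}$ with respect to $\pi_B$. Then $|s_v|\le e^\epsilon$, so $\mathcal I$ can be estimated by sampling, and $\|\mathcal I\|\le\operatorname{tr}\mathcal I=O(n)$. By Lemma 13, the square of the last term of (5) is at most $n^{o(1)}p^2k+O(p^3k^2)=o(1)$. The rest of the proof is unchanged, and $pkn=\Theta(n^{7/6-c})$. ∎

## 5 Release mechanisms for correlation clustering

### 5.1 Polynomial time

Bun et al. (2021) use two mechanisms. Independent Laplace noise is accurate when a query involves few pairs, and Proposition 6 is accurate when the graph is light. We split every coordinate fractionally between the two. The part given to Proposition 6 has weight at most $n^{5/3}$. On the other part, a clustering that involves many pairs also has a large cost, which absorbs the noise.

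The split is found by repeatedly halving the weight of an active portion, an outline used by Ghazi et al. (2025) and Eliáš et al. (2026). Here each halving is post-processing of one additive release.

Let $m_j=m/2^j$, and let $\ell\ge0$ be the least index with $m_\ell\le n^{5/3}$. Each call to Release uses privacy parameters $\epsilon/(2\ell+2)$ and $\delta/(\ell+1)$. By (1) and Markov's inequality, we can choose $\Gamma=\tilde O(\epsilon^{-1/2})$, $\Gamma\ge1$, with the following property. On an input of weight at most $m_j$, a call has error at most $\Delta_j=\Gamma\sqrt{m_jn}$ on all of $\mathcal X$, except with probability $1/(10\ell+10)$.

**Algorithm 1: Release of all clustering costs**

1. Set $a_0=\mathbf 1\in\mathbb R^{\mathcal E}$.
2. For $j=0,\dots,\ell-1$:
   - Set $h_j=\mathrm{Release}(a_j\odot w,m_j)$ and $r=a_j$.
   - Find $x\in\mathcal X$ that maximizes $\Phi(x)=\frac{m_{j+1}}{n^2}\langle x,r\rangle-\langle x,h_j\rangle$ within $\Delta_j$.
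   - If $\Phi(x)\ge2\Delta_j$, replace $r$ by $r-x\odot r$ and repeat the search.
   - Otherwise set $a_{j+1}=a_j-r$.
3. Set $h_\ell=\mathrm{Release}(a_\ell\odot w,m_\ell)$.
4. Draw $\zeta\in\mathbb R^{\mathcal E}$ with independent $\mathrm{Lap}(4/\epsilon)$ coordinates.
5. Output $\hat w=h_\ell+(\mathbf 1-a_\ell)\odot(w+\zeta)$.

*Proof of Theorem 2.* Each $a_j$ lies in $[0,1]^{\mathcal E}$ and depends only on earlier releases. The vector $w+\zeta$ is $\epsilon/2$-DP. So composition gives $(\epsilon,\delta)$-DP. Each search is a semidefinite program. Since $h_j\ge0$, an update lowers $\|r\|_1$ by $\langle x,r\rangle\ge1$, so there are at most $n^2$ updates for each $j$.

We show by induction that $\langle a_j,w\rangle\le m_j$, as long as all calls meet their error bounds. An update at level $j$ moves weight
$$\langle x\odot r,w\rangle\le\langle x,a_j\odot w\rangle\le\langle x,h_j\rangle+\Delta_j\le\frac{m_{j+1}}{n^2}\langle x,r\rangle$$
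into $a_{j+1}$. The quantities $\langle x,r\rangle$ sum to at most $|\mathcal E|\le n^2$. Hence $\langle a_{j+1},w\rangle\le m_{j+1}$. It follows that all calls meet their bounds with probability at least $0.9$, and we assume that they do.

If $\ell=0$, the error is at most $\Delta_0$. Otherwise $m_\ell=\Theta(n^{5/3})$. Fix $x=x_{\mathcal C}$ and let $D=\langle x,w\rangle$. When level $j$ ends, $r=a_j-a_{j+1}$ and $\Phi(x)\le3\Delta_j$. Since $\langle x,h_j\rangle\le D+\Delta_j$,
$$\langle x,a_j-a_{j+1}\rangle\le\frac{n^2}{m_{j+1}}(D+4\Delta_j).$$
Summing the two geometric series gives
$$S:=\langle x,\mathbf 1-a_\ell\rangle=O\big(n^{1/3}(D+\Delta_\ell)\big).$$

The noise in $\langle x,\hat w\rangle$ is a combination of independent Laplace variables, with coefficients in $[0,1]$ that sum to $S$. Apply Bernstein's inequality and a union bound over the at most $n^n$ clusterings. With probability at least $0.9$, the absolute value of the noise is, for every clustering, at most
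$$O\Big(\frac{\sqrt{Sn\log n}+n\log n}{\epsilon}\Big)\le\frac\gamma2(D+\Delta_\ell)+O\Big(\frac{n^{4/3}\log n}{\gamma\epsilon^2}\Big).$$
The term $h_\ell$ adds error at most $\Delta_\ell\le\Gamma n^{4/3}$. This proves the accuracy of the estimate $\langle x_{\mathcal C},\hat w\rangle$.

Finally, for each pair $e$, subtract $b_e=\min\{\hat w_{e,+},\hat w_{e,-}\}$ from both of its coordinates. The result is a signed graph $H$. Since $x_{e,+}+x_{e,-}=1$, the estimate equals $\mathrm{dis}(\mathcal C,H)+\sum_eb_e$. ∎

### 5.2 Unlimited time

It remains to show that the lower bounds are computational. For approximate privacy, this also follows from the general mechanism of Ghazi et al. (2025). We give a short direct argument with pure privacy.

**Proposition 17.** *For $\epsilon,\gamma\in(0,1]$, there is an $(\epsilon,0)$-DP mechanism that outputs a $(1+\gamma,\beta)$-accurate synthetic graph with $\beta=O(n\log^2n/(\gamma\epsilon))$.*

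*Proof.* Put $\eta=\gamma/2$. A *move* chooses a clustering and a sign, multiplies a weight vector by $\exp(\pm\eta x_{\mathcal C})$, and clips its coordinates to $[n^{-2},n^2]$. There are at most $2n^n$ moves. For a finite sequence $s$ of moves, let $h_s$ be the result of applying it to $\mathbf 1$.

The score $\phi(h)=\sum_{i\in\mathcal E}(w_i\ln h_i-h_i)$ has sensitivity at most $R=4\ln n$. Output $h_s$, where $s$ is drawn with probability proportional to
$$(4n^n)^{-|s|}\exp\big(\epsilon\,\phi(h_s)/(2R)\big).$$
These weights are summable. This is an exponential mechanism (McSherry and Talwar, 2007), so it is $\epsilon$-DP.

Call $s$ *bad* if some move raises its score by at least $t=(2R/\epsilon)\ln(40n^n)$. Appending such a move is an injective map on bad sequences, and it multiplies the probability by at least $10$. So $s$ is bad with probability at most $1/10$.

Clipping from above does not lower the score, since $w_i\le n^2$. Clipping from below lowers it by at most $1$ in total. Hence, if $s$ is not bad, then for both signs and every $x=x_{\mathcal C}$,
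$$\pm\eta\langle x,w\rangle-(e^{\pm\eta}-1)\langle x,h_s\rangle\le t+1.$$
Dividing by $\eta$ gives $|\langle x,w\rangle-\langle x,h_s\rangle|\le\eta\langle x,h_s\rangle+(t+1)/\eta$, which implies the claim. ∎

## References

- A. Aamand, J. Chen, M. Dalirrooyfard, S. Mitrović, Y. Nevmyvaka, S. Silwal, and Y. Xu. Breaking the $n^{1.5}$ additive error barrier for private and efficient graph sparsification via private expander decomposition. ICML, 2025.
- K. Ahn, D. Medarametla, and A. Potechin. Graph matrices: norm bounds and applications. Preprint, 2016.
- N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.
- N. Bansal, A. Blum, and S. Chawla. Correlation clustering. *Machine Learning*, 2004.
- B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM J. Comput.*, 2019.
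- M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT, 2018.
- M. Bun, M. Eliáš, and J. Kulkarni. Differentially private correlation clustering. ICML, 2021.
- V. Cohen-Addad, C. Fan, S. Lattanzi, S. Mitrović, A. Norouzi-Fard, N. Parotsidis, and J. Tarnawski. Near-optimal correlation clustering with privacy. arXiv:2203.01440, 2022.
- A. Decelle, F. Krzakala, C. Moore, and L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E*, 2011.
- A. Drucker. New limits to classical and quantum instance compression. *SIAM J. Comput.*, 2015.
- C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- C. Dwork, M. Naor, O. Reingold, G. Rothblum, and S. Vadhan. On the complexity of differentially private data release. STOC, 2009.
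- M. Eliáš, M. Kapralov, J. Kulkarni, and Y. T. Lee. Differentially private release of synthetic graphs. SODA, 2020.
- M. Eliáš, G. Kamath, J. Kulkarni, G. Z. Li, J. Liu, S. Mahabadi, P. Peng, J. Tarnawski, H. Xu, and Z. Zou. Polynomial-time differentially private synthetic graph release with nearly-linear additive error. arXiv:2611.06670, 2026.
- C. Fan and Z. Zou. The hardness of private release via witness recovery. arXiv:2612.44335, 2027.
- B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, and S. Sachdeva. PREM: privately answering statistical queries with relative error. COLT, 2025.
- O. Goldreich, A. Sahai, and S. Vadhan. Can statistical zero knowledge be made non-interactive? CRYPTO, 1999.
- S. Hirahara and N. Shimizu. Planted clique conjectures are equivalent. STOC, 2024.
- S. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. FOCS, 2017.
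- L. Kowalczyk, T. Malkin, J. Ullman, and M. Zhandry. Strong hardness of privacy from weak traitor tracing. TCC, 2016.
- C. Liu and B. Meng. Tight bounds for differentially private cut release. arXiv:2611.19538, 2026.
- D. Liu. Better private algorithms for correlation clustering. arXiv:2202.10747, 2022.
- F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
- A. Moitra and A. Wein. Precise error rates for computationally efficient testing. Preprint, 2023.
- A. Nagda and P. Raghavendra. On optimal distinguishers for planted clique. FOCS, 2025.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- J. Ullman and S. Vadhan. PCPs and the hardness of generating private synthetic data. TCC, 2011.
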